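\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{prob}[dfn]{Problem}
\numberwithin{equation}{section}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\be}{{\bf e}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Sharp Critical Heights and Exact Numbers of Maximizers in a Non-Convex Geometric Optimization Problem Arising in Optical Wireless Power Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power that a planar array of light sources delivers to a parallel plane at height $h$ is proportional to a sum of inverse $m$th powers of distances. Nguyen and Matsue proved that this sum has a unique global maximizer when $h$ is large enough. We obtain three sharp results on its maximizers. First, for sources of arbitrary strengths in a set of diameter $D$, there is exactly one critical point whenever $h\ge\frac12\sqrt{m+1}\,D$. The constant is optimal and is half of the one previously available. Second, for sources in a disc of radius $R$, the number of maximizers has a bound independent of the number of sources if and only if $h\ge\sqrt{m/2}\,R$. Third, for a regular $n$-gon with $n\ge4$ and $m\ge2$, we count the critical points at every height. There is one for $h\ge\sqrt{m/2}\,R$, and at all smaller positive heights there are exactly $n$ maximizers, $n$ saddles and one minimizer. The method also shows that equal charges at the vertices of a regular $n$-gon have exactly $n+1$ equilibria, for every $n\ge3$ and every positive Riesz exponent.
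\end{abstract}

\section{Introduction}

In optical wireless power transfer (OWPT), an array of light emitting diodes (LEDs) illuminates a solar cell, and one wants to place the cell where it collects the most power. If the cell moves in a plane parallel to the array, at distance $h$, the quantity to maximize is a sum of inverse $m$th powers of its distances to the LEDs. A distant array acts like one source and produces one peak, whereas a very close array produces a peak under each LED. This paper is about the transition between the two situations.

Nguyen and Matsue \cite[Theorem 3.1]{NM} proved, for $3<m<4$, that every finite configuration has a height $h_0$ above which the global maximizer is unique. Their statement gives no value for $h_0$. Their proof establishes concavity on a rectangle containing the sources, and its sufficient condition requires at least $h>\sqrt{m+1}\,D$, where $D$ is the diameter of the configuration. For regular polygons they used the equivariant branching lemma to describe the critical points near the bifurcation at the center, and they located that bifurcation numerically in an example.

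Related questions have been studied in several fields. For $m=3$ and a uniformly luminous planar body, the cost function is a solid angle up to a factor. Sakata \cite[Corollary 4.4]{Sak} proved that its maximizer is unique when $h\ge2D$, which is again the constant $\sqrt{m+1}$. In \cite[Theorem 4.5]{Sak} he replaced $D$ by a shape-dependent length lying between $D/2$ and $D$. On the line, unimodality of mixtures was treated by Kemperman \cite{Kem}, and mixtures of two Student densities by Do\v{s}l\'a \cite{Dos}. For the Gaussian kernel, the sharp diameter threshold in any dimension is given by Bozorgnia \cite[Proposition 4.5]{Boz}; above that threshold the mixture is log-concave, which our cost function never is. In lighting design, Moreno, Avenda\~no-Alejo and Tzonchev \cite{MAT} computed when the second derivative of the irradiance vanishes at the center of a pair or a ring of LEDs. These local conditions involve the same two constants that appear in our global results.

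Less is known about the number of critical points. Bounds for point charges \cite{GNS} grow with the number of charges, and the recent finiteness theorems \cite{AR,EP,Oku} concern a given finite set of charges or mixture components. For a regular $n$-gon at height $h=0$, Bilogliadov \cite{Bil}, using an integral formula of Bang and Elmabsout \cite{BE}, showed for $0<m\le2$ that the critical points lie on the perpendicular bisectors of the sides. He proved that there are exactly $n+1$ of them when $m$ is close to $2$, and in some cases with $n=3,4$. We know of no earlier exact count for general $n$ at all positive heights.

This paper makes three contributions.
\begin{itemize}
\item We find the {\it optimal uniqueness height in terms of the diameter}, namely $\frac12\sqrt{m+1}\,D$ (Theorem \ref{thm-unique}). It holds for all $m>0$ and all source strengths, includes the endpoint, and excludes every other critical point. It contains the uniqueness theorems of \cite{NM,Sak} quoted above.
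\item We find a {\it second sharp height} $\sqrt{m/2}\,R$ for sources in a disc of radius $R$ (Theorem \ref{thm-bounded}). At and above it, the number of critical points is bounded independently of the number of sources. Below it, even the number of global maximizers is unbounded.
\item For regular polygons with $n\ge4$ and $m\ge2$, we find the {\it least possible $h_0$ and the exact number of maximizers at every height} (Theorem \ref{thm-polygon}). This turns the local picture of \cite{NM} into a global one. We also extend Bilogliadov's count to all $n\ge3$ and all $m>0$, including the Coulomb case $m=1$ (Corollary \ref{cor-charges}).
\end{itemize}

Section \ref{sec-prob} states the problem and recalls its origin. Section \ref{sec-main} contains the theorems and their proofs. Section \ref{sec-num} evaluates them on two arrays from \cite{NM}, and Section \ref{sec-concl} lists what remains open.

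\section{Problem Setting}
\label{sec-prob}

\subsection{Problem Description}

Fix $m>0$ and write $s=m/2$. A {\em configuration} is a probability measure $\mu$ with compact support in $\R^2$.

\begin{prob}
Given a configuration $\mu$ and a height $h>0$, count the maximizers and the other critical points of
\begin{equation*}
f(\bx)=f(\bx,h;\mu):=\int\left(|\bx-\by|^2+h^2\right)^{-m/2}d\mu(\by),\qquad \bx\in\R^2 .
\end{equation*}
\end{prob}

Up to a constant factor, the problem of \cite{NM} is the case of $n$ equal point masses and $3<m<4$. The function $f$ is positive, real analytic, and tends to zero at infinity, so it has a global maximizer.

For fixed $\bx$, put $\bz=\by-\bx$ and $W=\int(|\bz|^2+h^2)^{-s-1}d\mu(\by)$. Let $\E_\bx$ denote the expectation for the probability measure $W^{-1}(|\bz|^2+h^2)^{-s-1}d\mu(\by)$. The gradient and the Hessian matrix $H$ of $f$ are
\begin{equation}
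\label{eq-deriv}
\nabla f(\bx)=mW\,\E_\bx[\bz],\qquad
H(\bx)=mW\left((m+2)\,\E_\bx\!\left[\frac{\bz\bz^T}{|\bz|^2+h^2}\right]-I\right).
\end{equation}
Thus $\bx$ is critical exactly when $\E_\bx[\by]=\bx$. In particular, all critical points lie in the convex hull of the support of $\mu$.

\subsection{Motivating Example}

Consider LEDs of Lambertian order $m_l=-\ln2/\ln\cos\Phi_{1/2}$, where $\Phi_{1/2}$ is the half-power semi-angle. In the line-of-sight model of \cite[Section 2.2]{NM}, which neglects the field-of-view cutoff, the power received at a fixed height is a constant multiple of $f$ with $m=m_l+3$. The measure $\mu$ records the positions and relative outputs of the LEDs, so our setting includes dimmed LEDs and luminous panels. It also includes narrow beams, $\Phi_{1/2}\le60^\circ$, for which $m\ge4$. The hypothesis $m\ge2$ in Theorem \ref{thm-polygon} always holds in this model.

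\section{Main Results}
\label{sec-main}

\subsection{The sharp height for a unique maximizer}

\begin{thm}
\label{thm-unique}
Let $m>0$, and let the support of $\mu$ have diameter at most $D$, where $D>0$. If
\begin{equation}
\label{eq-h1}
h\ge\tfrac12\sqrt{m+1}\,D,
\end{equation}
then $f$ has exactly one critical point, and this point is its unique global maximizer. If $0<h<\frac12\sqrt{m+1}\,D$, then for every even $n\ge2$ there are $n$ equal point masses, forming a set of diameter $D$, for which $f$ has at least two global maximizers.
\end{thm}

The proof does not use concavity of $f$ on any region. It has two steps.
\begin{enumerate}
\item At a critical point, the relation $\E_\bx[\bz]=\bo$ makes the Hessian negative definite, with one exception.
\item An index count then leaves room for only one critical point.
\end{enumerate}

\subsubsection{Step 1 in the proof of Theorem \ref{thm-unique}}

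We combine Jensen's inequality with Popoviciu's variance bound, which is also the tool in the Gaussian case \cite{Boz}.

\begin{lem}
\label{lem-hess}
Assume (\ref{eq-h1}) and let $\bx$ be a critical point. Then $H(\bx)$ is negative definite, unless equality holds in (\ref{eq-h1}), $\mu$ consists of two equal masses at distance $D$, and $\bx$ is their midpoint.
\end{lem}

\begin{proof}
Let $\be$ be a unit vector and $t=\bz\cdot\be$. Then $\E_\bx[t]=0$, and $t$ takes values in an interval $[-t_1,t_2]$ with $t_1,t_2\ge0$ and $t_1+t_2\le D$. From $\E_\bx[(t+t_1)(t-t_2)]\le0$ we get $\E_\bx[t^2]\le t_1t_2\le D^2/4$. The function $v\mapsto v/(v+h^2)$ is concave and strictly increasing on $[0,\infty)$, so
\begin{equation*}
\E_\bx\!\left[\frac{t^2}{|\bz|^2+h^2}\right]\le
\E_\bx\!\left[\frac{t^2}{t^2+h^2}\right]\le\frac{D^2}{D^2+4h^2}\le\frac1{m+2}.
\end{equation*}
By (\ref{eq-deriv}), $\be^TH(\bx)\be\le0$. Equality requires equality in (\ref{eq-h1}), $\bz=t\be$ almost surely, and $t=\pm D/2$ with equal probabilities. The two support points are then equidistant from $\bx$, so they also have equal $\mu$-mass.
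\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-unique}}

Suppose first that the exception in Lemma \ref{lem-hess} does not occur. Then every zero of $-\nabla f$ is nondegenerate and has index $+1$. This vector field points outward on the boundary of a large disc, so the indices add up to $1$. Hence there is exactly one zero.

In the exceptional case, suppose that there is a critical point other than the midpoint. This point and its reflection through the midpoint are two critical points, both nondegenerate by Lemma \ref{lem-hess}. By the implicit function theorem they persist when $h$ is slightly increased, which contradicts the previous paragraph.

Finally, let $h<\frac12\sqrt{m+1}\,D$ and put equal masses at $\pm D\be/2$. Then (\ref{eq-deriv}) gives $\be^TH(\bo)\be>0$. Replace each mass by $n/2$ nearby equal masses on the segment between them, keeping the endpoints and the symmetry $\by\mapsto-\by$. The inequality persists, so $\bo$ is not a maximizer. Since $f$ is even, it has at least two global maximizers. This proves Theorem \ref{thm-unique}.

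\subsection{The sharp height for a bounded number of maximizers}

For configurations in a disc of radius $R$, Theorem \ref{thm-unique} guarantees uniqueness down to $h=\sqrt{m+1}\,R$ and no further. The number of maximizers nevertheless stays bounded down to a second, smaller height.

\begin{thm}
\label{thm-bounded}
For every $m>0$ there is a finite number $N(m)$ such that the following holds for all $R>0$.
\begin{enumerate}
\item[(i)] If $h\ge\sqrt{m/2}\,R$, then for every configuration in a closed disc of radius $R$, the function $f$ has no local minimizer and at most $N(m)$ critical points.
\item[(ii)] If $0<h<\sqrt{m/2}\,R$ and $n\ge3$, then equal masses at the vertices of a regular $n$-gon of circumradius $R$ give a strict local minimizer and at least $n$ global maximizers.
\end{enumerate}
\end{thm}

By translation and scaling, we take the disc to be the unit disc. The proof of (i) has three steps.
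\begin{enumerate}
\item There is no local minimizer, and therefore no curve of critical points.
\item Every critical point is isolated even in $\C^2$, apart from one possible quartic singularity.
\item A compactness argument bounds the number of critical points. At the quartic singularity, a rescaling shows that too many critical points would create a local minimizer.
\end{enumerate}

We first record an expansion at the origin for a measure $\mu$ on the unit circle. Write $\bx=(r\cos\theta,r\sin\theta)$, $\zeta=re^{i\theta}$, and
\begin{equation*}
a=\sqrt{1+h^2},\qquad \hat\mu_k=\int e^{-ik\phi}d\mu(\phi),\qquad (s)_k=s(s+1)\cdots(s+k-1).
\end{equation*}
The binomial series gives
\begin{align}
f&=\sum_{j\ge0}\frac{(s)_j}{j!}\frac{(2r)^j}{(r^2+a^2)^{s+j}}\int\cos^j(\theta-\phi)\,d\mu(\phi)\notag\\
&=B_0(r^2)+\sum_{k\ge1}B_k(r^2)\,{\rm Re}(\hat\mu_k\zeta^k),
\label{eq-fourier}
\end{align}
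where the $B_k$ are analytic near $0$, do not depend on $\mu$, and satisfy $B_k(0)=2(s)_k\,a^{-2s-2k}/k!>0$ for $k\ge1$. The terms $j=0,2,4$ give
\begin{equation*}
B_0(r^2)=\frac1{(r^2+a^2)^{s}}+\frac{(s)_2\,r^2}{(r^2+a^2)^{s+2}}+\frac{(s)_4\,r^4}{4(r^2+a^2)^{s+4}}+O(r^6).
\end{equation*}
Consequently
\begin{equation}
\label{eq-B2}
B_0(r^2)=a^{-2s}+s(s-h^2)a^{-2s-4}r^2+O(r^4),
\end{equation}
and, when $h^2=s$,
\begin{equation}
\label{eq-B4}
B_0(r^2)=a^{-2s}-\gamma r^4+O(r^6),\qquad \gamma=\frac{s^2(s+1)(s+3)}{4a^{2s+8}}>0 .
\end{equation}

Part (ii) follows at once. A regular $n$-gon with $n\ge3$ has $\hat\mu_1=\hat\mu_2=0$, so for $h^2<s$ the origin is a nondegenerate local minimizer. A global maximizer is therefore different from the origin, and it has $n$ distinct rotated copies.

In Steps 1--3 we assume that $\mu$ is supported in the closed unit disc and that $h^2\ge s$.

\subsubsection{Step 1 in the proof of Theorem \ref{thm-bounded}}

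\begin{lem}
\label{lem-lap}
At a critical point $\bx$ we have $\Delta f(\bx)<0$, unless $h^2=s$, $\bx=\bo$, and $\mu$ is supported on the unit circle. Moreover, $f$ has no local minimizer, strict or not.
\end{lem}

\begin{proof}
Since $\E_\bx[\by]=\bx$, we have $\E_\bx[|\bz|^2]=\E_\bx[|\by|^2]-|\bx|^2\le1$. Taking the trace in (\ref{eq-deriv}) and using Jensen's inequality gives
\begin{equation*}
\Delta f(\bx)\le mW\left(\frac{m+2}{1+h^2}-2\right)\le0 .
\end{equation*}
Equality throughout requires $h^2=s$ and $\E_\bx[|\bz|^2]=1$, which is the stated exception. A local minimizer has $\Delta f\ge0$, so it could only be the origin in the exceptional case. But then, by (\ref{eq-fourier}) and (\ref{eq-B4}), the mean of $f$ over each small circle about $\bo$ is less than $f(\bo)$.
\end{proof}

We use a classical fact \cite{Loj,Sul}: a compact real analytic subset of $\R^2$ is a finite graph whose open edges are analytic arcs and whose vertices all have even degree, possibly zero.

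\begin{lem}
\label{lem-finite}
The function $f$ has finitely many critical points.
\end{lem}

\begin{proof}
The critical set is compact and real analytic. If it is infinite, the graph has an edge. Since all degrees are even, it then contains a simple closed curve $\Gamma$, and $f$ equals a constant $c$ on $\Gamma$. Choose a point of an open edge of $\Gamma$ other than the origin. There the tangent vector lies in the kernel of $H$, so the second derivative of $f$ in the normal direction equals $\Delta f<0$. Hence $f$ takes values below $c$ on both sides of $\Gamma$. The minimum of $f$ over the compact region bounded by $\Gamma$ is thus attained in its interior, contrary to Lemma \ref{lem-lap}.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-bounded}}

Finiteness for each $\mu$ does not give a uniform bound. For example, $-|\bx|^4$ has one real critical point, while $-(|\bx|^2-\varepsilon)^2$ has a circle of them. We therefore pass to complex variables, reading $|\bx|^2$ as the polynomial $x_1^2+x_2^2$ and $\zeta,\bar\zeta$ as the linear forms $x_1\pm ix_2$. On
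\begin{equation*}
\Omega=\{\bx\in\C^2:\ ({\rm Im}\,x_1)^2+({\rm Im}\,x_2)^2<s\}
\end{equation*}
the polynomial $|\bx-\by|^2+h^2$ has positive real part for all real $\by$, so $f$ extends holomorphically to $\Omega$.

Call a critical point {\em $\C$-isolated} if it is an isolated zero of the gradient in $\C^2$. We need two standard facts about a critical point $\bp$ of a nonconstant holomorphic function $G$ of two variables (see \cite[Chapter I]{GLS}).
\begin{enumerate}
\item[(F1)] If $\bp$ is $\C$-isolated and $G_j\to G$ uniformly near $\bp$, with $G_j$ holomorphic, then in some fixed ball about $\bp$ the number of critical points of $G_j$ is eventually at most the Milnor number of $G$ at $\bp$, which is finite.
\item[(F2)] If $\bp$ is not $\C$-isolated, then $G-G(\bp)$ is divisible by $q^2$ for some irreducible germ $q$ with $q(\bp)=0$. The lowest-order homogeneous part of an irreducible germ is a power of a linear form. If $G$ is a polynomial, then $G-G(\bp)$ is also divisible by the square of an irreducible polynomial vanishing at $\bp$.
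\end{enumerate}

\begin{prop}
\label{prop-isolated}
If a real critical point $\bp$ of $f$ is not $\C$-isolated, then $\bp=\bo$ and $f(\bx)=f(\bo)-\gamma|\bx|^4+O(|\bx|^5)$ for real $\bx$.
\end{prop}

\begin{proof}
Let $P$ be the lowest-order homogeneous part of $f-f(\bp)$ at $\bp$. We claim that the following statement is false:
\begin{quote}
$(\ast)$ every repeated complex linear factor of $P$ is proportional to a real form and has multiplicity exactly two.
\end{quote}
Assume $(\ast)$, take $q$ as in (F2), and let $\ell^k$ be its lowest-order part. Then $\ell^{2k}$ divides $P$, so $k=1$ and we may take $\ell$ real. Let $\bar q$ be the germ with conjugate coefficients. Since $f$ is real, $\bar q^{\,2}$ also divides $f-f(\bp)$. If $q$ and $\bar q$ were coprime, $\ell^4$ would divide $P$. Hence they define the same curve. This curve is smooth and invariant under conjugation, so in suitable real coordinates it is the graph of a power series with real coefficients. It therefore contains a real arc of critical points, contrary to Lemma \ref{lem-finite}. The claim follows.

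Every nonzero real quadratic form satisfies $(\ast)$, so $H(\bp)=0$. By Lemma \ref{lem-lap}, $h^2=s$, $\bp=\bo$, and (\ref{eq-fourier}) applies. The gradient and the Hessian vanish, so $\hat\mu_1=\hat\mu_2=0$. If $\hat\mu_3\ne0$, then $P=B_3(0){\rm Re}(\hat\mu_3\zeta^3)$ has no repeated factor and $(\ast)$ holds. Thus $\hat\mu_3=0$, and after a rotation
\begin{equation*}
P=\tfrac{\kappa}{2}(\zeta^4+\bar\zeta^4)-\gamma\zeta^2\bar\zeta^2,\qquad\kappa\ge0 .
\end{equation*}
For $\kappa\notin\{0,\gamma\}$ there is no repeated factor, and for $\kappa=\gamma$ we have $P=-8\gamma x_1^2x_2^2$. In both cases $(\ast)$ holds. Hence $\kappa=0$.
\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{thm-bounded}}

Suppose that no bound $N(m)$ exists. Then there are functions $f_j=f(\cdot,h_j;\mu_j)$, with $h_j^2\ge s$ and $\mu_j$ in the closed unit disc, whose numbers of real critical points tend to infinity. By Theorem \ref{thm-unique} we may assume $h_j^2\le m+1$. Along a subsequence, $h_j\to h$ and $\mu_j\to\mu$ weakly. Then $f_j\to f=f(\cdot,h;\mu)$ locally uniformly on $\Omega$, together with all derivatives.

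The real critical points of the $f_j$ lie in the closed unit disc and can accumulate only at the finitely many critical points of $f$. After passing to a further subsequence, there is a critical point $\bp$ of $f$ such that, in each fixed neighborhood of $\bp$, the number of real critical points of $f_j$ tends to infinity. By (F1) and Proposition \ref{prop-isolated}, $\bp=\bo$ and $f=f(\bo)-\gamma|\bx|^4+O(|\bx|^5)$.

The function $\Delta f=-16\gamma|\bx|^2+O(|\bx|^3)$ has a strict local maximum at $\bo$. For large $j$ there are therefore real points $\bp_j\to\bo$ with $\nabla\Delta f_j(\bp_j)=\bo$. Let $P_{j,k}$ be the homogeneous part of degree $k$ of the Taylor series of $f_j$ at $\bp_j$. Then $\Delta P_{j,3}=0$ and $P_{j,4}\to-\gamma|\bx|^4$. With any fixed norm on polynomials,
\begin{equation*}
\rho_j:=\max_{k=1,2,3}\|P_{j,k}\|^{1/(4-k)}\longrightarrow0 .
\end{equation*}
By Taylor's formula there are $\delta,L>0$ such that, for large $j$ and real $|\bx|\le\delta$,
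\begin{equation*}
|\nabla f_j(\bp_j+\bx)|\ge2\gamma|\bx|^3-L\left(\rho_j|\bx|^2+\rho_j^2|\bx|+\rho_j^3\right).
\end{equation*}
So every critical point $\bp_j+\bx$ with $|\bx|\le\delta$ has $|\bx|\le L'\rho_j$, where $L'$ does not depend on $j$. In particular $\rho_j>0$ for large $j$. Put
\begin{equation*}
G_j(\bx)=\rho_j^{-4}\left(f_j(\bp_j+\rho_j\bx)-f_j(\bp_j)\right).
\end{equation*}
By the Cauchy estimates, the terms of degree at least five in $G_j$ contribute $O(\rho_j)$ on compact subsets of $\C^2$. Along a subsequence, $G_j$ thus converges locally uniformly on $\C^2$ to a real polynomial
\begin{equation*}
G=-\gamma|\bx|^4+A_3+A_2+A_1 .
\end{equation*}
Here $A_k$ is homogeneous of degree $k$, $\Delta A_3=0$, and $\max_k\|A_k\|=1$.

The number of critical points of $G_j$ in the real disc $|\bx|\le L'$ tends to infinity. By (F1) and compactness of this disc, $G$ has a real critical point $\bp'$ that is not $\C$-isolated. By (F2), $G-G(\bp')$ is divisible by $q^2$ for an irreducible polynomial $q$. The square of the top-degree part of $q$ divides $\zeta^2\bar\zeta^2$. Either $q$ is quadratic, or $q$ is linear with top-degree part proportional to $\zeta$ or $\bar\zeta$. In the second case $q$ and $\bar q$ are coprime, and $(q\bar q)^2$ divides $G-G(\bp')$. In both cases
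\begin{equation*}
G-G(\bp')=-\gamma\left(|\bx|^2+{\bf b}\cdot\bx-\varepsilon\right)^2
\end{equation*}
for some ${\bf b}\in\C^2$ and $\varepsilon\in\C$. Now $0=\Delta A_3=-16\gamma\,{\bf b}\cdot\bx$ gives ${\bf b}=\bo$. Evaluating at $\bp'$ gives $\varepsilon=|\bp'|^2\ge0$, and $\varepsilon\neq0$ because the $A_k$ do not all vanish.

It follows that $G$ has a strict local minimum at $\bo$. Then $G_j$, and hence $f_j$, has a local minimizer for large $j$. This contradicts Lemma \ref{lem-lap} and proves Theorem \ref{thm-bounded}.

\subsection{Symmetric configurations and the exact number of maximizers}

\begin{thm}
\label{thm-polygon}
Let $m\ge2$ and $n\ge4$, and let $\mu$ consist of equal masses at the vertices of a regular $n$-gon of circumradius $R$.
\begin{enumerate}
\item[(i)] If $h\ge\sqrt{m/2}\,R$, the center is the only critical point of $f$, and it is the global maximizer.
\item[(ii)] If $0<h<\sqrt{m/2}\,R$, then $f$ has exactly $2n+1$ critical points, all nondegenerate. They are a local minimizer at the center, one global maximizer on each ray from the center through a vertex, and one saddle on each ray from the center through the midpoint of a side.
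\end{enumerate}
\end{thm}

We take $R=1$, with the center at $\bo$ and a vertex at $\theta=0$. Unless stated otherwise, the lemmas and propositions of this subsection allow any $n\ge3$, $m>0$ and $h\ge0$. Put
\begin{equation*}
c_k=\cos\left(\theta-\frac{2\pi k}{n}\right),\qquad
Z(u,\theta)=\frac1n\sum_{k=0}^{n-1}e^{uc_k},\qquad
w=\frac{r^2+a^2}{2r},
\end{equation*}
with $a=\sqrt{1+h^2}$ as before. For $0<r<a$ we have $w>a\ge1$, $dw/dr<0$, and
\begin{equation}
\label{eq-laplace}
f=\frac{(2r)^{-s}}{n}\sum_{k}(w-c_k)^{-s}
=\frac{(2r)^{-s}}{\Gamma(s)}\int_0^\infty e^{-wu}u^{s-1}Z(u,\theta)\,du .
\end{equation}
Moreover, wherever $f$ is defined,
\begin{equation}
\label{eq-fr}
f_r=\frac mn\sum_k\frac{c_k-r}{(r^2+a^2-2rc_k)^{s+1}},
\end{equation}
which is negative for $r\ge\max_kc_k$. So all critical points have $r<1$. For fixed $\theta$ and $\lambda>0$, define
\begin{equation*}
Q_\lambda(u)=\frac{Z''+\lambda Z'/u}{Z},\qquad u>0,
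\end{equation*}
where primes denote derivatives in $u$. The proof has three steps.
\begin{enumerate}
\item All critical points lie on the axes of symmetry.
\item On these axes, $Q_{m+1}$ is strictly decreasing.
\item This monotonicity allows at most one critical point on each open ray of symmetry.
\end{enumerate}

\subsubsection{Step 1 in the proof of Theorem \ref{thm-polygon}}

For $h=0$ and $m\le2$, the sign of $f_\theta$ was found in \cite{Bil}. The following formula covers all cases and is needed again in Step 2. Let $*$ denote convolution on $[0,\infty)$ in the variable $u$.

\begin{lem}
\label{lem-angle}
Let $K(u,\theta)=2^{1-n}\,e^{c_0u}*\cdots*e^{c_{n-1}u}$, which is positive for $u>0$. Then
\begin{equation*}
Z_\theta=-u\sin(n\theta)\,K(u,\theta).
\end{equation*}
Consequently, for $0<r<a$, $f_\theta$ equals $-\sin(n\theta)$ times a smooth positive function.
\end{lem}

\begin{proof}
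We have $\prod_k(w-c_k)=2^{1-n}(T_n(w)-\cos n\theta)$, where $T_n$ is the Chebyshev polynomial. The Laplace transform of $Z_\theta/u$ at any $w>1$ is therefore
\begin{equation*}
\frac1n\sum_k\frac{\partial_\theta c_k}{w-c_k}
=-\frac1n\,\partial_\theta\log\prod_k(w-c_k)
=-\frac{2^{1-n}\sin n\theta}{\prod_k(w-c_k)} .
\end{equation*}
This is also the Laplace transform of $-\sin(n\theta)K$. The last assertion follows from (\ref{eq-laplace}).
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-polygon}}

By symmetry it suffices to consider the rays $\theta=\pi/n$ and $\theta=0$.

\begin{lem}
\label{lem-side}
If $\theta=\pi/n$, then $Q_1'<0$ on $(0,\infty)$.
\end{lem}

\begin{proof}
Each term of $Z$ satisfies $Z''+Z'/u+Z_{\theta\theta}/u^2=Z$. At $\theta=\pi/n$, Lemma \ref{lem-angle} gives $Z_{\theta\theta}=nuK$. With $c=\cos(\pi/n)$, it follows that
\begin{equation*}
Q_1=1-n\,\frac{e^{-cu}K/u}{e^{-cu}Z}.
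\end{equation*}
The number $c$ is the largest of the $c_k$, so the denominator is positive and nonincreasing. Also $c_0=c_1=c$ and $n\ge3$, so $e^{-cu}K=1*1*p$ for a function $p$ that is positive on $(0,\infty)$. The numerator is thus $\int_0^u(1-t/u)\,p(t)\,dt$, which is positive and has a positive derivative.
\end{proof}

On the ray through a vertex we use the sum and difference angles of two independent copies, a device due to Ginibre \cite{Gin}.

\begin{lem}
\label{lem-vertex}
If $n\ge4$ and $\theta=0$, then $Q_3'<0$ on $(0,\infty)$.
\end{lem}

\begin{proof}
Let $\Lambda^+=\{2\pi j/n\}$ and $\Lambda^-=\Lambda^++\pi/n$, as subsets of $\R/2\pi\mathbb{Z}$. Let $\phi,\psi$ be independent and uniform on $\Lambda^+$, and put $X=\cos\phi+\cos\psi$ and $U=\cos\phi-\cos\psi$. Symmetrizing in $\phi$ and $\psi$, and using $\E[X]=0$, we get
\begin{align*}
u^2Z^2Q_3'&=u^2(Z'''Z-Z''Z')+3u(Z''Z-Z'^2)-3ZZ'\\
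&=\tfrac12\,\E\left[(u^2U^2X+3uU^2-3X)e^{uX}\right]\\
&=\frac12\sum_{k\ge0}\frac{u^{k+1}}{(k+1)!}\left((k+1)(k+3)\,\E[U^2X^k]-3\,\E[X^{k+2}]\right).
\end{align*}
The map $(\alpha,\beta)\mapsto(\phi,\psi)=(\alpha+\beta,\alpha-\beta)$ is two-to-one from $(\Lambda^+)^2\cup(\Lambda^-)^2$ onto $(\Lambda^+)^2$. In these variables $X=2\cos\alpha\cos\beta$ and $U^2=4\sin^2\alpha\sin^2\beta$. Let $S_k^\pm$ and $C_k^\pm$ be the means over $\Lambda^\pm$ of $\cos^k\alpha\sin^2\alpha$ and of $\cos^{k+2}\alpha$, respectively, and set
\begin{equation*}
\sigma_k=\frac{(S_k^+)^2+(S_k^-)^2}2,\qquad
\tau_k=\frac{(C_k^+)^2+(C_k^-)^2}2,\qquad
b_k=(k+1)(k+3)\sigma_k-3\tau_k .
\end{equation*}
Then
\begin{equation}
\label{eq-series}
u^2Z^2Q_3'=\sum_{k\ge0}t_k,\qquad t_k=\frac{(2u)^{k+1}}{(k+1)!}\,b_k .
\end{equation}

{\it Small indices.} When $k+2<n$, the means over $\Lambda^\pm$ equal the means over the whole circle. Hence $b_0=b_1=0$, and $b_2=15/64-27/64=-3/16$ for $n\ge5$. For $n=4$ we have $\sigma_2=1/32$ and $\tau_2=5/32$, so $b_2=0$.

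{\it Even indices.} Let $k$ be even. Put $S_k=(S_k^++S_k^-)/2$ and $C_k=(C_k^++C_k^-)/2>0$; these are means over the group $\Lambda^+\cup\Lambda^-$. The Fourier coefficients of $\cos^{k+2}\alpha$ are nonnegative. Its second derivative,
\begin{equation*}
(k+2)\left((k+1)\cos^k\alpha\sin^2\alpha-\cos^{k+2}\alpha\right),
\end{equation*}
therefore has nonpositive mean over this group. That is,
\begin{equation}
\label{eq-SC}
(k+1)S_k\le C_k .
\end{equation}
Since $S_k^\pm\ge0$, we have $\sigma_k\le2S_k^2$, and by convexity $\tau_k\ge C_k^2$. Thus
\begin{equation*}
b_k\le\left(\frac{2(k+3)}{k+1}-3\right)C_k^2=\frac{3-k}{k+1}\,C_k^2<0\qquad\text{for even }k\ge4 .
\end{equation*}
If $n$ is even, both $\Lambda^+$ and $\Lambda^-$ are invariant under the shift by $\pi$. Then $b_k=0$ for odd $k$, and (\ref{eq-series}) is negative.

{\it Odd indices for odd $n\ge5$.} We claim that
\begin{equation}
\label{eq-odd}
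b_k\le\sqrt{\tfrac{k+1}{k+2}\,b_{k-1}b_{k+1}}\qquad\text{for odd }k\ge3 .
\end{equation}
The shift by $\pi$ now exchanges $\Lambda^+$ and $\Lambda^-$, so $S_k^-=(-1)^kS_k^+$ and $C_k^-=(-1)^kC_k^+$. For even $k$ this gives $\sigma_k=S_k^2$ and $\tau_k=C_k^2$, so (\ref{eq-SC}) yields $-b_k\ge2k(k+1)\sigma_k$. For odd $k$, the Cauchy--Schwarz inequality gives $\sigma_k=(S_k^+)^2\le S_{k-1}S_{k+1}$, that is, $\sigma_k^2\le\sigma_{k-1}\sigma_{k+1}$. For odd $k\ge5$ we have $4k(k-1)\ge(k+3)^2$, and so
\begin{equation*}
\tfrac{k+1}{k+2}\,b_{k-1}b_{k+1}\ge4k(k-1)(k+1)^2\sigma_k^2\ge\big((k+1)(k+3)\sigma_k\big)^2 .
\end{equation*}
Since $b_k\le(k+1)(k+3)\sigma_k$, this proves (\ref{eq-odd}) for $k\ge5$.

For $k=3$ and $n\ge7$ we have $b_3=0$. For $n=5$ we have $C_3^+=-S_3^+=1/16$, $S_4=1/16$ and $C_4=5/16$. Hence $(b_2,b_3,b_4)=(-48,21,-40)/256$, and $21^2\le\frac45\cdot48\cdot40$. This completes the proof of (\ref{eq-odd}).

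Inequality (\ref{eq-odd}) says that $t_k\le\sqrt{t_{k-1}t_{k+1}}\le-(t_{k-1}+t_{k+1})/2$ for odd $k\ge3$. Summing, we find that (\ref{eq-series}) is at most $t_2/2<0$.
\end{proof}

\begin{prop}
\label{prop-Q}
We have $Q_{m+1}'<0$ on $(0,\infty)$ in each of the following cases:
\begin{equation*}
\text{\rm(a)}\ \ \theta=\pi/n,\ n\ge3,\ m>0;\qquad\qquad
\text{\rm(b)}\ \ \theta=0,\ n\ge4,\ m\ge2 .
\end{equation*}
\end{prop}

\begin{proof}
Let $\lambda=1$ in case (a) and $\lambda=3$ in case (b), so that $Q_\lambda'<0$ and $m+1\ge\lambda$. Put $M=Z'/Z$. Then $M(0)=0$, and $M'>0$ because $M'$ is the variance of a nonconstant random variable. The function $v=M/u$ is smooth up to $u=0$, and $Q_\lambda=uv'+(\lambda+1)v+M^2$. Differentiating gives
\begin{equation*}
(u^{\lambda+2}v')'=u^{\lambda+1}(Q_\lambda'-2MM')<0 .
\end{equation*}
Hence $v'<0$, and the assertion follows from $Q_{m+1}=Q_\lambda+(m+1-\lambda)v$.
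\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{thm-polygon}}

We compare $Z$ with a function for which the right-hand side of (\ref{eq-laplace}) does not depend on $r$. The sign argument at the end of the next proof is the classical variation-diminishing property of the exponential kernel \cite{Kar}.

\begin{prop}
\label{prop-ray}
Assume case (a) or case (b) of Proposition \ref{prop-Q}. If $h^2\ge s$, then $f_r<0$ on the ray for $0<r<a$. If $h^2<s$, then $f_{rr}<0$ at every zero of $f_r$ on the ray with $0<r<a$, so there is at most one such zero.
\end{prop}

\begin{proof}
With $I_s$ the modified Bessel function, let
\begin{equation*}
Y(u)=\sum_{j\ge0}\frac{(au/2)^{2j}}{j!\,(s+1)_j}=\Gamma(s+1)\left(\frac2{au}\right)^sI_s(au).
\end{equation*}
Then $Y>0$ and $Y''+(m+1)Y'/u=a^2Y$. For $w>a$ we have the classical transform \cite[Section 4.16]{Erd}
\begin{equation*}
\int_0^\infty e^{-wu}I_s(au)\,\frac{du}u=\frac1s\left(\frac{a}{w+\sqrt{w^2-a^2}}\right)^s .
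\end{equation*}
For $0<r<a$ we have $w+\sqrt{w^2-a^2}=a^2/r$, and therefore
\begin{equation*}
\frac{(2r)^{-s}}{\Gamma(s)}\int_0^\infty e^{-wu}u^{s-1}Y(u)\,du=a^{-m}.
\end{equation*}
Let $\langle\cdot\rangle$ denote the mean for the probability density proportional to $e^{-wu}u^{s-1}Y(u)$ on $(0,\infty)$. Put $V=Z/Y$ and $\tilde V=V-\langle V\rangle$. By (\ref{eq-laplace}), $a^mf=\langle V\rangle$. Regarding $f$ on the ray as a function of $w$, we obtain
\begin{equation}
\label{eq-cov}
a^m\frac{df}{dw}=-\big\langle(u-\langle u\rangle)\,\tilde V\big\rangle,\qquad
a^m\frac{d^2f}{dw^2}=\big\langle(u-\langle u\rangle)^2\,\tilde V\big\rangle .
\end{equation}
The differential equation for $Y$ gives
\begin{equation}
\label{eq-wronski}
\left(u^{m+1}Y^2V'\right)'=u^{m+1}YZ\,(Q_{m+1}-a^2).
\end{equation}
The last factor is strictly decreasing by Proposition \ref{prop-Q}. Since $Z'(0)=0$ and $Z''(0)=1/2$, its limit at $u=0$ is $s-h^2$.

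If $h^2\ge s$, then (\ref{eq-wronski}) gives $V'<0$ on $(0,\infty)$. By (\ref{eq-cov}), $df/dw>0$, which means $f_r<0$.

If $h^2<s$, then (\ref{eq-wronski}) gives $V'>0$ on $(0,u_*)$ and $V'<0$ on $(u_*,\infty)$, for some $u_*\in(0,\infty]$. Suppose $df/dw=0$. Then $\tilde V$ is orthogonal to $1$ and $u$, so it changes sign at least twice. By the shape of $V$, it changes sign at exactly two points $u_1<u_2$, and it is positive between them and negative outside. Using the orthogonality again,
\begin{equation*}
a^m\frac{d^2f}{dw^2}=\big\langle(u-u_1)(u-u_2)\,\tilde V\big\rangle<0 .
\end{equation*}
At such a point $f_{rr}=(dw/dr)^2\,d^2f/dw^2<0$.
\end{proof}

We can now prove Theorem \ref{thm-polygon}. By (\ref{eq-fr}) and Lemma \ref{lem-angle}, the critical points other than $\bo$ are exactly the zeros of $f_r$ with $0<r<1$ on the rays $\theta\in(\pi/n)\mathbb{Z}$. If $h^2\ge s$, Proposition \ref{prop-ray} shows that there are none, which proves (i).

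Let $0<h^2<s$. By (\ref{eq-fourier}) and (\ref{eq-B2}), the origin is a nondegenerate local minimizer, so $f_r>0$ for small $r>0$. Also $f_r<0$ at $r=\max_kc_k$. Each of the $2n$ rays thus carries a zero of $f_r$. By Proposition \ref{prop-ray} this zero is unique and has $f_{rr}<0$. By Lemma \ref{lem-angle}, $f_{r\theta}=0$ on these rays, $f_{\theta\theta}<0$ at $\theta=0$, and $f_{\theta\theta}>0$ at $\theta=\pi/n$. We obtain $n$ nondegenerate local maximizers and $n$ nondegenerate saddles. The maximizers are rotations of one another, so all of them are global. This proves (ii).

\bigskip
The height $\sqrt{m/2}\,R$ is also exact for a large class of rings that need not have any symmetry.

\begin{cor}
\label{cor-design}
Let $m\ge2$, and let $\mu$ be supported on a circle of radius $R$ with $\hat\mu_1=\hat\mu_2=\hat\mu_3=0$. Then $f$ has exactly one critical point if and only if $h\ge\sqrt{m/2}\,R$.
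\end{cor}

\begin{proof}
Take $R=1$. If $h^2<s$, the origin is a strict local minimizer by (\ref{eq-fourier}) and (\ref{eq-B2}), and a global maximizer is a second critical point.

Let $h^2\ge s$. For $r>0$,
\begin{equation*}
f_r=m(2r)^{-s-1}\int\varphi(\cos(\theta-\phi))\,d\mu(\phi),\qquad\varphi(c)=(c-r)(w-c)^{-s-1}.
\end{equation*}
This is negative for $r\ge1$, so let $0<r<1$. We have
\begin{equation*}
\varphi^{(4)}(c)=(s+1)_3\,(w-c)^{-s-5}\big(4w-(s+4)r+sc\big).
\end{equation*}
On $[-1,1]$ the last factor is at least $(2a^2-(s+2)r^2-sr)/r$, which is positive because $a^2\ge s+1$. Let $p$ be the cubic Hermite interpolant of $\varphi$ at the nodes $-1,0,0,1$. For $c\in[-1,1]$, the error $\varphi(c)-p(c)$ has the form $\varphi^{(4)}(\xi)\,c^2(c^2-1)/24$ with $\xi\in[-1,1]$, so $\varphi\le p$ there. The first three moments of $\cos(\theta-\phi)$ under $\mu$ are $0,\frac12,0$. Hence
\begin{equation*}
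\int\varphi\,d\mu\le\int p\,d\mu=\tfrac14\big(\varphi(1)+2\varphi(0)+\varphi(-1)\big).
\end{equation*}
So $f_r$ is at most its value for the square on the ray $\theta=0$, and that value is negative by Proposition \ref{prop-ray}.
\end{proof}

Case (a) of Proposition \ref{prop-Q} needs no restriction on $m$, and it completes the count begun in \cite{Bil}.

\begin{cor}
\label{cor-charges}
Let $m>0$ and $n\ge3$, and let $\bp_1,\ldots,\bp_n\in\R^3$ be the vertices of a regular $n$-gon. Then the potential $\sum_k|\bp-\bp_k|^{-m}$ has exactly $n+1$ critical points in $\R^3$, and all of them are nondegenerate.
\end{cor}

\begin{proof}
The derivative normal to the plane of the polygon vanishes only on that plane. There the second normal derivative is negative and the mixed normal--tangential derivatives vanish. So it suffices to study $f$ with $h=0$. By (\ref{eq-fr}) and Lemma \ref{lem-angle}, its critical points have $r<1$ and lie on the axes of symmetry.

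The origin is a nondegenerate local minimizer of $f$ by (\ref{eq-fourier}) and (\ref{eq-B2}). On the ray $\theta=\pi/n$, $f_r$ changes sign between $0$ and $\cos(\pi/n)$. By Proposition \ref{prop-ray} and Lemma \ref{lem-angle}, this ray carries exactly one critical point with $r>0$, and it is nondegenerate. On the ray $\theta=0$, expanding $(1-re^{i\phi})^{-s}(1-re^{-i\phi})^{-s}$ and averaging over the vertices gives
\begin{equation*}
f=\sum_{\substack{j,l\ge0\\ j\equiv l\ ({\rm mod}\ n)}}\frac{(s)_j(s)_l}{j!\,l!}\,r^{j+l}.
\end{equation*}
Hence $f_r>0$ there for $0<r<1$.
\end{proof}

\begin{rem}\rm
Neither hypothesis of Theorem \ref{thm-polygon} can be dropped. Take $R=1$ and $h^2=s$. For $n=3$, the expansion (\ref{eq-fourier}) of $f-f(\bo)$ starts with a nonzero cubic term. For $n=4$ and $\theta=0$, it starts with
\begin{equation*}
\big(B_4(0)-\gamma\big)r^4=\frac{s(s+1)(s+3)(1-s)}{6a^{2s+8}}\,r^4,
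\end{equation*}
which is positive when $m<2$. In both cases the center is not a maximizer.
\end{rem}

\section{Numerical Examples}
\label{sec-num}

We evaluate the formulas for the LEDs of \cite[Section 4]{NM}, where $\Phi_{1/2}=70^\circ$ and so $m\approx3.646$. No proof above depends on these values.

\subsection{A Lattice Configuration}

The array of $448$ LEDs in \cite{NM} fits in a rectangle of $1.12$ m by $0.3$ m, so $D\le1.16$ m. Theorem \ref{thm-unique} gives a single critical point for all $h\ge1.26$ m, however the individual LEDs are dimmed or switched off. The bound is a worst case over all such patterns. With equal outputs, the first bifurcation computed in \cite{NM} occurs much lower, near $0.27$ m.

\subsection{A Circular Configuration}

For $20$ equally spaced LEDs on a circle of radius $1.2$ m, Theorem \ref{thm-polygon} gives the critical height $1.2\sqrt{m/2}\approx1.620$ m. The numerical estimates in \cite{NM} are $1.621$ m and $1.622$ m. At each of the heights $0.1$ m, $0.52$ m and $1.6$ m considered there, $f$ has exactly $41$ critical points. Its only local maximizers are the $20$ global ones.

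\section{Conclusion}
\label{sec-concl}

For sources in a disc of radius $R$, two sharp heights govern the maximizers of $f$. Uniqueness holds for all configurations exactly when $h\ge\sqrt{m+1}\,R$, and the number of maximizers is bounded over all configurations exactly when $h\ge\sqrt{m/2}\,R$. For regular polygons with $n\ge4$ and $m\ge2$, the second height is the only one at which a bifurcation occurs.

Two questions remain. The bound $N(m)$ comes from a compactness argument, and we have no explicit value for it. We have also not counted the maximizers of regular polygons at positive height when $n=3$ or $m<2$.

\end{document}
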